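\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{Trimming Errors Need Not Compound:\\ Sharp Predictive Coverage of Credal Quantile Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An endpoint-trimmed credal envelope has two error levels: the nominal level $\alpha_0$ of each conditional interval, and the posterior mass $\gamma$ that is trimmed away. The known lower bound on its posterior predictive coverage is the product $(1-\alpha_0)(1-\gamma)$. We ask when the two errors really compound. We find the exact worst-case mass beyond each endpoint under Borell's convexity conditions, for every tail index $\nu\in(0,\infty]$, in any dimension and without symmetry. For $\nu>1$ there is a sharp threshold such that, once either level is below it, each tail carries at most half of the larger level. The worst-case coverage is then exactly $\min\{1-\alpha_0,1-\gamma\}$. The threshold is $0.569$ for log-concave models and $0.298$ for tails as heavy as Student's $t_2$, and no threshold exists for $\nu\le1$. In additive models with log-concave tails, the coverage bound holds at all levels. As a by-product, we obtain the exact level above which Value-at-Risk is subadditive for two independent risks in these classes.
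\end{abstract}

\section{Introduction}

A prediction interval has to account for noise in the response and for uncertainty about the model. Bayesian prediction averages over the second before taking quantiles. Credal prediction keeps the two apart: it forms an interval under each plausible model and reports the envelope.

Cabezas et al.~\cite{credo} base their \texttt{CREDO} procedure on a simple envelope of the second kind. Each posterior draw supplies a central $(1-\alpha_0)$ interval, and the most extreme fraction $\gamma/2$ of the endpoints is dropped on each side. Their Theorem~3.2 states that, before conformal calibration, the envelope has posterior predictive coverage at least
\begin{equation}\label{eq:product}
(1-\alpha_0)(1-\gamma).
\end{equation}
This is below $1-\alpha_0$ for every $\gamma>0$. The envelope is meant to be a cautious enlargement, yet the bound never certifies that it covers as often as the ordinary Bayesian interval at the same nominal level. With $\alpha_0=\gamma=0.1$ it gives $81\%$.

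This paper asks whether that loss is real. \emph{Do the two errors compound, and how much can be trimmed before nominal coverage is lost?} Without shape conditions, \eqref{eq:product} cannot be improved. Under convexity conditions met by many standard regression models, we show that the exact worst case at all usual levels is
\begin{equation}\label{eq:min}
\min\{1-\alpha_0,\ 1-\gamma\}.
\end{equation}
Trimming up to $\gamma=\alpha_0$ therefore preserves nominal coverage, and no larger level does so for all such models. In the example, $81\%$ becomes $90\%$.

\subsection{Novelty}

\paragraph{The exact worst case for every tail index.}
We reduce the predictive mass beyond an endpoint to a problem about two Pareto variables (Theorem~\ref{thm:tail}) and solve that problem at equal levels (Theorem~\ref{thm:psi}). This gives \eqref{eq:min}, and a sharp threshold for the corresponding bound on each tail.

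\paragraph{A two-sided inequality at all levels.}
If two independent variables have log-concave distribution and survival functions, then the sum of their central $(1-\alpha)$ intervals covers their sum with probability at least $1-\alpha$, for every $\alpha$ (Theorem~\ref{thm:all}). This fails for every finite tail index.

\paragraph{Consequences outside Bayesian prediction.}
We obtain finite-sample frequentist coverage at every covariate value in linear location--scale regression, and the exact range of levels at which quantiles of independent variables in our classes are subadditive.

\subsection{Relation to Other Work}

\paragraph{Credal Envelopes and Tolerance Limits.}
Each endpoint of the envelope is a posterior quantile of a conditional quantile, that is, a Bayesian tolerance limit \cite{aitchison}; see \cite{pourmohamad} for recent work. When two such levels are converted into one predictive guarantee, the usual argument pays for both. This is the case in \eqref{eq:product}, in the double conformal method \cite{dunn}, and in the correction for combining independent possibility distributions \cite{destercke}. Theorem~\ref{thm:all} gives conditions under which adding two intervals level by level, as in fuzzy arithmetic, needs no correction.

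\paragraph{Subadditivity of Quantiles.}
For additive models at equal levels, our one-sided question is whether Value-at-Risk is subadditive. Positive answers are known under symmetry \cite{proschan,meyer,ibragimov,bobkov}, and sufficiently far in the tail for regularly varying risks with finite mean \cite{danielsson}. We are not aware of an earlier exact threshold for a nonparametric class of skewed, heavy-tailed laws.

Two special cases of Theorem~\ref{thm:psi}(i) are known. For exponential variables ($\nu=\infty$), it is contained in the solution of Telatar's outage conjecture for one receive antenna \cite{abbe}; see also \cite{bock,szekely}. For Pareto variables with infinite mean ($\nu\le1$), it follows from the stochastic dominance results of \cite{cew,chwz}. The range $1<\nu<\infty$, in which the worst weights change with the level, appears to be new. Our proof covers all three.

\paragraph{Shape Constraints.}
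The convexity conditions are those of Pr\'ekopa \cite{prekopa} and Borell \cite{borell}. Their versions for distribution functions are studied in \cite{dumbgen,laha}. Our reduction extends a classical device of reliability theory, which bounds a log-concave survival function by an exponential one \cite{barlowmarshall}.

\section{Methods}

Fix a covariate value $x$. Let $\pi$ be the posterior of $\theta$, let $\P_\theta$ be the law of $Y$ given $X=x$ under $\theta$, and let $\P_x=\int\P_\theta\,d\pi(\theta)$ be the posterior predictive law. For $\alpha_0,\gamma\in(0,1)$ put
\[
a=\alpha_0/2,\qquad g=\gamma/2 .
\]
All quantiles are left-continuous inverses. Write $q_L(\theta)$ and $q_U(\theta)$ for the $a$- and $(1-a)$-quantiles of $\P_\theta$. The \emph{trimmed envelope} of \cite{credo} is $[\ell,u]$, where $\ell$ is the posterior $g$-quantile of $q_L(\theta)$ and $u$ is the posterior $(1-g)$-quantile of $q_U(\theta)$. Since $x$ is fixed, covariate-dependent trimming $\gamma(x)$ is included.

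\begin{remark}[Unimodality does not improve the product bound]
Let $Y\sim N(\theta,1)$ and $\pi=(1-\gamma)N(0,\delta^2)+\gamma N(0,\delta^{-2})$. For fixed $c>0$ we have $\pi(|\theta|\le c)>1-\gamma$ when $\delta$ is small, because the wide component contributes order $\delta$ and the narrow one loses $o(\delta)$. As $\delta\to0$, the envelope therefore tends to the central interval of $N(0,1)$, and its coverage tends to \eqref{eq:product}.
\end{remark}

\paragraph{High-level idea.}
The one-sided analysis has three steps.
\begin{enumerate}
\item Write $\P_x(Y>u)$ as the probability that two independent Pareto variables fall in a planar set that avoids a quadrant.
\item Use the shape condition to show that this set is convex, so that a line separates it from the quadrant.
\item Find the worst line.
\end{enumerate}
Without the second step, the set could fill the complement of the quadrant, whose mass is $1-(1-a)(1-g)$. That is where products of levels come from.

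\subsection{Shape Conditions}

For $p\in[0,1]$ define
\[
T_\nu(p)=p^{-1/\nu}\quad(0<\nu<\infty),\qquad T_\infty(p)=-\log p,
\]
with $T_\nu(0)=\infty$. A $[0,1]$-valued function $h$ on a convex set is \emph{$\nu$-regular} if $T_\nu\circ h$ is convex. A probability measure $\pi$ on $\R^d$ is $\nu$-regular if
\begin{equation}\label{eq:bm}
T_\nu(\pi(C))\le s\,T_\nu(\pi(A))+(1-s)\,T_\nu(\pi(B))
\end{equation}
for all $s\in(0,1)$ and all Borel sets with $C\supseteq sA+(1-s)B$. This is concavity of order $-1/\nu$ in Borell's terminology, and $\nu=\infty$ is log-concavity. The condition weakens as $\nu$ decreases.

By \cite{prekopa,borell}, \eqref{eq:bm} holds with $\nu=\infty$ if $\pi$ has a log-concave density, and with finite $\nu$ if $\pi$ has a density $f$ such that $f^{-1/(\nu+d)}$ is convex. Student's $t_\nu$ is an example. On the line, \eqref{eq:bm} implies that the distribution and survival functions are $\nu$-regular.

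\begin{assumption}\label{ass}
At least one of the following holds.
\begin{enumerate}
\item[(A1)] \textbf{General model.} The parameter space is a convex subset of $\R^d$, the posterior is $\nu$-regular, and $\theta\mapsto\P_\theta(Y>t)$ and $\theta\mapsto\P_\theta(Y<t)$ are $\nu$-regular for every $t$.
\item[(A2)] \textbf{Additive model.} $Y=\mu_\theta(x)+\varepsilon$ with $\varepsilon$ independent of $\theta$. The distribution and survival functions of $\varepsilon$, and those of $\mu_\theta(x)$ under $\pi$, are continuous and $\nu$-regular.
\end{enumerate}
\end{assumption}

Condition (A1) may be checked in any parametrization. It holds with $\nu=\infty$ for Gaussian linear regression with a conjugate prior, in the coordinates $(\beta/\sigma,1/\sigma)$. It also holds for Poisson regression with a log-concave prior: there $\P_\theta(Y\ge j)=\P(\log\Gamma_j\le x^\top\theta)$ with $\Gamma_j\sim\mathrm{Gamma}(j,1)$, and $\log\Gamma_j$ has a log-concave density.

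Condition (A2) restricts only a one-dimensional marginal of the posterior, which may be skewed or multimodal \cite{dumbgen}. It covers Gaussian process regression with a fixed kernel and any fixed log-concave noise density.

\subsection{The Extremal Pair}

Let $U_1,U_2$ be independent and uniform on $(0,1)$, and set $\xi_i=T_\nu(U_i)$. These variables are Pareto with index $\nu$, or standard exponential if $\nu=\infty$. For $a,g\in(0,1)$ define
\begin{align}
\Psi_\nu(a,g)&=\sup_{0\le\lambda\le1}\P\bigl(\lambda\{\xi_1-T_\nu(a)\}+(1-\lambda)\{\xi_2-T_\nu(g)\}\ge0\bigr),\label{eq:psi}\\
S_\nu(a)&=\P\bigl(\xi_1+\xi_2\ge2T_\nu(a)\bigr).\nonumber
\end{align}
Lines have probability zero under $(\xi_1,\xi_2)$, so the probability in \eqref{eq:psi} is continuous in $\lambda$.

\section{Theory}

We first identify the worst case for one endpoint. It does not depend on the dimension of $\theta$. Proofs are in Appendix~\ref{app}.

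\begin{theorem}\label{thm:tail}
Let $\nu\in(0,\infty]$. Under Assumption~\ref{ass},
\[
\P_x(Y<\ell)\le\Psi_\nu(a,g)\qquad\text{and}\qquad\P_x(Y>u)\le\Psi_\nu(a,g).
\]
The supremum of each tail over the models satisfying the assumption equals $\Psi_\nu(a,g)$.
\end{theorem}

The next theorem evaluates this function. At equal levels, the worst case has either one source of uncertainty or two of equal size.

\begin{theorem}\label{thm:psi}
Let $\nu\in(0,\infty]$ and $0<a\le g<1$.
\begin{enumerate}
\item[(i)] \textbf{Equal levels:} $\Psi_\nu(a,a)=\max\{a,S_\nu(a)\}$.
\item[(ii)] \textbf{Unequal levels:} $g\le\Psi_\nu(a,g)=\Psi_\nu(g,a)\le(g/a)\,\Psi_\nu(a,a)$.
\item[(iii)] \textbf{Threshold:} if $\nu\le1$, then $S_\nu(a)>a$ for all $a$. If $\nu>1$, then $S_\nu(a)=a$ has a unique root $a_\nu\in(0,1)$, and $S_\nu(a)\le a$ if and only if $a\le a_\nu$.
\end{enumerate}
\end{theorem}

Together, these results replace the product by a minimum. Only one of the two levels has to be below the threshold.

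\begin{corollary}\label{cor:min}
Let $\nu>1$ and $\min\{\alpha_0,\gamma\}\le2a_\nu$. Under Assumption~\ref{ass}, the predictive mass beyond each endpoint is at most $\max\{\alpha_0,\gamma\}/2$, and
\begin{equation}\label{eq:main}
\P_x(\ell\le Y\le u)\ \ge\ \min\{1-\alpha_0,\ 1-\gamma\}.
\end{equation}
The right side is the infimum of the coverage over these models. The bound on each tail fails for some model whenever $\alpha_0=\gamma>2a_\nu$. For $\nu\le1$ it fails at every $\alpha_0=\gamma$.
\end{corollary}

Above the threshold, one tail can exceed its share. In additive models with $\nu=\infty$, the other tail always compensates.

\begin{theorem}\label{thm:all}
Under (A2) with $\nu=\infty$, inequality \eqref{eq:main} holds for all $\alpha_0,\gamma\in(0,1)$. For every finite $\nu$, there are a model satisfying (A2) and a level $\alpha_0=\gamma$ at which it fails.
\end{theorem}

These statements concern posterior predictive probability. The classical matching property of invariant priors \cite{fisher,severini} turns them into a frequentist guarantee, which holds however far $x$ is from the training covariates.

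\begin{corollary}\label{cor:freq}
Let $Y_i=x_i^\top\beta+\sigma\varepsilon_i$ for $i\le n+1$, with fixed $x_i\in\R^d$ and i.i.d.\ errors having a known log-concave density. Suppose $x_1,\dots,x_n$ span $\R^d$ and $n>d$. Form the envelope at $x_{n+1}$ from the first $n$ observations and the prior $d\beta\,d\sigma/\sigma$. If $\min\{\alpha_0,\gamma\}\le2a_\infty$, then for every $(\beta,\sigma)$,
\[
\P_{\beta,\sigma}(\ell\le Y_{n+1}\le u)\ge\min\{1-\alpha_0,\ 1-\gamma\}.
\]
\end{corollary}

Finally, the one-sided result settles subadditivity of the $p$-quantile $Q_p$, or Value-at-Risk, in our classes.

\begin{corollary}\label{cor:var}
Let $p\in(0,1)$. The inequality $Q_p(Z_1+Z_2)\le Q_p(Z_1)+Q_p(Z_2)$ holds for all independent $Z_1,Z_2$ with continuous $\nu$-regular survival functions if and only if $\nu>1$ and $p\ge1-a_\nu$.
\end{corollary}

\begin{remark}[Finitely many draws]
Suppose Assumption~\ref{ass} holds with $\nu>1$, and $\alpha_0\le2a_\nu$. Replace $u$ by the $r$th largest of $B$ independent draws of $q_U(\theta)$, treat $\ell$ likewise, and put $g=\gamma/2=r/(B+1)$. The posterior mass $\hat g$ of the endpoints beyond the chosen one is stochastically at most $V\sim\mathrm{Beta}(r,B+1-r)$. Given the draws, the proof of Theorem~\ref{thm:tail} and Theorem~\ref{thm:psi} bound the tail by $\max\{a,\hat g\}$. Since $\E(V-g)_+\le\frac12\sqrt{g/B}$, the expected coverage falls short of \eqref{eq:min} by at most $\sqrt{\gamma/(2B)}$.
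\end{remark}

\section{Numerical Illustrations}

The values in this section come from closed forms. Direct integration gives
\[
S_{1/2}(a)=a\sqrt{2-a^2},\qquad S_1(a)=a+\frac{a^2}{2}\log\Bigl(\frac2a-1\Bigr),\qquad S_\infty(a)=a^2\Bigl(1+2\log\frac1a\Bigr),
\]
and, with $s=2/\sqrt a$,
\[
S_2(a)=\frac{2}{s(s-1)}+\frac{6(s-2)}{s^3(s-1)}+\frac{12\log(s-1)}{s^4}.
\]
Also $S_\nu(a)\to1-(1-a)^2$ as $\nu\to0$. Table~\ref{tab} shows that at the $90\%$ level, compounding is absent for $t_2$ tails and still mild for Cauchy tails.

\begin{table}[h]
\centering
\caption{\textbf{From the product to the minimum.} Threshold levels, and the worst-case predictive mass beyond one endpoint when $\alpha_0=\gamma=0.1$.}
\label{tab}
\begin{tabular}{lccccc}
\toprule
Tail index $\nu$ & $\to0$ & $1/2$ & $1$ & $2$ & $\infty$\\
\midrule
Threshold $2a_\nu$ & none & none & none & $0.298$ & $0.569$\\
$\Psi_\nu(0.05,0.05)$ & $0.0975$ & $0.0707$ & $0.0546$ & $0.05$ & $0.05$\\
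\bottomrule
\end{tabular}
\end{table}

Now let $Y\sim N(\theta,1)$ and $\pi=N(0,\tau^2)$, and write $z_p=\Phi^{-1}(1-p)$. The envelope has half-width $z_a+\tau z_g$ and coverage
\begin{equation}\label{eq:gauss}
2\Phi\Bigl(\frac{z_a+\tau z_g}{\sqrt{1+\tau^2}}\Bigr)-1 .
\end{equation}
Certifying $90\%$ through \eqref{eq:product} with equal levels requires $\alpha_0=\gamma\approx0.051$. That envelope is $18\%$ wider than the one certified by Corollary~\ref{cor:min}.

The defaults of \cite{credo} take $\alpha_0=0.1$ and let $\gamma(x)$ range between $0.1$ and $0.75$. The lower end is exactly the largest trimming level that preserves nominal coverage over the log-concave class. At the upper end, \eqref{eq:gauss} drops below $90\%$ once $\tau$ exceeds about $0.40$, and the envelope is then narrower than the ordinary posterior predictive interval.

\section{Final Remarks}

Under the convexity conditions above, with $\nu>1$ and a target level $\alpha\le2a_\nu$, the error budget does not have to be divided between noise and model uncertainty. The choice $\alpha_0=\gamma=\alpha$ gives coverage $1-\alpha$, and neither level can be raised.

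These guarantees are model-based and concern the envelope before its conformal shift. They hold at each $x$, but they do not replace distribution-free calibration under misspecification. Posteriors of neural networks and tree ensembles need not satisfy Assumption~\ref{ass}, although in additive models the posterior part of (A2) can be examined from the draws.

We have determined the one-sided worst case for all levels and tail indices. The two-sided worst case outside the ranges of Corollary~\ref{cor:min} and Theorem~\ref{thm:all} remains open, as does the threshold for more than two layers of uncertainty when $1<\nu<\infty$.

\begin{thebibliography}{99}\small
\bibitem{abbe} E. Abbe, S.-L. Huang and E. Telatar. Proof of the outage probability conjecture for MISO channels. \emph{IEEE Trans. Inform. Theory} 59, 2013.
\bibitem{aitchison} J. Aitchison. Bayesian tolerance regions. \emph{J. R. Stat. Soc. B} 26, 1964.
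\bibitem{barlowmarshall} R. E. Barlow and A. W. Marshall. Bounds for distributions with monotone hazard rate, I. \emph{Ann. Math. Statist.} 35, 1964.
\bibitem{bobkov} S. G. Bobkov. Convex bodies and norms associated to convex measures. \emph{Probab. Theory Related Fields} 147, 2010.
\bibitem{bock} M. E. Bock, P. Diaconis, F. W. Huffer and M. D. Perlman. Inequalities for linear combinations of gamma random variables. \emph{Canad. J. Statist.} 15, 1987.
\bibitem{borell} C. Borell. Convex set functions in $d$-space. \emph{Period. Math. Hungar.} 6, 1975.
\bibitem{credo} L. M. C. Cabezas, S. J. Sloman, B. M. Resende, F. Wu, M. Caprio and R. Izbicki. CREDO: Epistemic-aware conformalized credal envelopes for regression. arXiv:2603.06826, 2026.
\bibitem{cew} Y. Chen, P. Embrechts and R. Wang. An unexpected stochastic dominance: Pareto distributions, dependence, and diversification. \emph{Oper. Res.} 73, 2025.
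\bibitem{chwz} Y. Chen, T. Hu, R. Wang and Z. Zou. Diversification for infinite-mean Pareto models without risk aversion. \emph{European J. Oper. Res.} 323, 2025.
\bibitem{danielsson} J. Dan\'ielsson, B. N. Jorgensen, G. Samorodnitsky, M. Sarma and C. G. de Vries. Fat tails, VaR and subadditivity. \emph{J. Econometrics} 172, 2013.
\bibitem{destercke} S. Destercke, D. Dubois and E. Chojnacki. A consonant approximation of the product of independent consonant random sets. \emph{Internat. J. Uncertain. Fuzziness Knowledge-Based Systems} 17, 2009.
\bibitem{dumbgen} L. D\"umbgen, P. Kolesnyk and R. A. Wilke. Bi-log-concave distribution functions. \emph{J. Statist. Plann. Inference} 184, 2017.
\bibitem{dunn} R. Dunn, L. Wasserman and A. Ramdas. Distribution-free prediction sets for two-layer hierarchical models. \emph{J. Amer. Statist. Assoc.} 118, 2023.
\bibitem{fisher} R. A. Fisher. Two new properties of mathematical likelihood. \emph{Proc. R. Soc. Lond. A} 144, 1934.
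\bibitem{ibragimov} R. Ibragimov. Portfolio diversification and value at risk under thick-tailedness. \emph{Quant. Finance} 9, 2009.
\bibitem{laha} N. Laha, Z. Miao and J. A. Wellner. Bi-$s^*$-concave distributions. \emph{J. Statist. Plann. Inference} 215, 2021.
\bibitem{meyer} M. Meyer and S. Reisner. A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. \emph{Geom. Dedicata} 37, 1991.
\bibitem{pourmohamad} T. Pourmohamad, R. Richardson and B. Sans\'o. Calibrated Bayesian nonparametric tolerance intervals. arXiv:2603.10924, 2026.
\bibitem{prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.
\bibitem{proschan} F. Proschan. Peakedness of distributions of convex combinations. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{severini} T. A. Severini, R. Mukerjee and M. Ghosh. On an exact probability matching property of right-invariant priors. \emph{Biometrika} 89, 2002.
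\bibitem{szekely} G. J. Sz\'ekely and N. K. Bakirov. Extremal probabilities for Gaussian quadratic forms. \emph{Probab. Theory Related Fields} 126, 2003.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

We write $T=T_\nu$, and $\bar F=1-F$ for a distribution function $F$.

\begin{lemma}[Separation]\label{lem}
Let $H$ be a $[0,1]$-valued random variable such that $M(v)=\P(T(H)\le v)$ is $\nu$-regular on $\R$. If $a,g\in(0,1)$ and $\P(H>a)\le g$, then $\E H\le\Psi_\nu(a,g)$.
\end{lemma}

\begin{proof}
The set $E=\{(v,w)\in\R^2:T(M(v))\le w\}$ is convex. Taking $U_1,U_2$ independent of $H$,
\[
\E H=\P(U_1\le H)=\P(T(H)\le\xi_1)=\E M(\xi_1)=\P(U_2\le M(\xi_1))=\P\bigl((\xi_1,\xi_2)\in E\bigr).
\]
We may assume that $E$ is nonempty. If $v<T(a)$, then $M(v)\le\P(H>a)\le g$, so $T(M(v))\ge T(g)$. Thus $E$ is disjoint from the open quadrant $\{v<T(a),\,w<T(g)\}$.

By separation, some nonzero linear functional has its supremum over the quadrant at most its infimum over $E$. That supremum is finite, so both coefficients are nonnegative, and we normalize them to $(\lambda,1-\lambda)$. Then $\lambda\{v-T(a)\}+(1-\lambda)\{w-T(g)\}\ge0$ on $E$, which proves the claim.
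\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
We treat the upper tail, with $H=\P_\theta(Y>u)$. If $H>a$, then $q_U(\theta)>u$, so $\pi(H>a)\le g$. The lower tail is handled in the same way, since $\P_\theta(Y<\ell)>a$ implies $q_L(\theta)<\ell$. By Lemma~\ref{lem}, it suffices to show that $M$ is $\nu$-regular.

Under (A1), the sets $A_v=\{\theta:T(\P_\theta(Y>u))\le v\}$ are sublevel sets of a convex function. Hence
\begin{equation}\label{eq:incl}
sA_v+(1-s)A_{v'}\subseteq A_{sv+(1-s)v'},
\end{equation}
and \eqref{eq:bm} shows that $M(v)=\pi(A_v)$ is $\nu$-regular.

Under (A2), let $F$ and $G$ be the distribution functions of $\varepsilon$ and $\mu_\theta(x)$. The sets $A_v=\{m\in\R:T(\bar F(u-m))\le v\}$ satisfy \eqref{eq:incl}, and each is empty, all of $\R$, or an upper half-line. For $m\in A_v$ and $m'\in A_{v'}$,
\[
T\bigl(M(sv+(1-s)v')\bigr)\le T\bigl(\bar G(sm+(1-s)m')\bigr)\le sT(\bar G(m))+(1-s)T(\bar G(m')).
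\]
Let $m\downarrow\inf A_v$ and $m'\downarrow\inf A_{v'}$. Since $G$ is continuous, the right side tends to $sT(M(v))+(1-s)T(M(v'))$. If either set is empty, this last expression is infinite and there is nothing to check. Only the regularity of $\bar F$ and $\bar G$ was used.

For sharpness, take $\varepsilon=\lambda\xi_1$ and $\mu_\theta(x)=\theta=(1-\lambda)\xi_2$ with $\lambda\in(0,1)$. Both laws are $\nu$-regular by the density criterion, so (A1) and (A2) hold. Here $u=\lambda T(a)+(1-\lambda)T(g)$, and $\P_x(Y>u)$ is the probability in \eqref{eq:psi}. Take the supremum over $\lambda$, and reflect for the lower tail.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:psi}(i)]
Put $z=T(a)$ and $R(\lambda)=\P(\lambda\xi_1+(1-\lambda)\xi_2\ge z)$. Then $R(0)=a$, $R(\frac12)=S_\nu(a)$ and $R(\lambda)=R(1-\lambda)$. We must show that $R\le\max\{R(0),R(\frac12)\}$. Since $\nu(p^{-1/\nu}-1)\to-\log p$, the case $\nu=\infty$ follows from the finite case by passing to the limit for each $\lambda$. So let $\nu<\infty$, and set
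\[
\eta=1-1/z\in(0,1),\qquad K=2\nu+1,\qquad w(t)=\{t(1-t)\}^{-\nu-1}.
\]

\textbf{Step 1: the sign of $R'$.}
Let $f(y)=\nu y^{-\nu-1}$. Conditioning on $\xi_1=y$ and differentiating gives, for $0<\lambda<1$,
\[
R'(\lambda)=\int_1^{(z-1+\lambda)/\lambda}f(y)\,f\Bigl(\frac{z-\lambda y}{1-\lambda}\Bigr)\frac{y-z}{(1-\lambda)^2}\,dy .
\]
The substitution $t=\lambda y/z$ shows that $R'(\lambda)$ has the sign of
\[
J(\lambda)=\int_v^{1-\tilde v}(t-\lambda)\,w(t)\,dt,\qquad v=\frac\lambda z,\quad\tilde v=\frac{1-\lambda}z .
\]
By symmetry, $J(\frac12)=0$. It suffices to prove
\begin{equation}\label{eq:goal}
\{\lambda\in(0,\tfrac12):J(\lambda)>0\}\ \text{is empty or is an interval with right endpoint }\tfrac12,
\end{equation}
because $R$ then first decreases and afterwards increases on $[0,\frac12]$, with either phase possibly absent.

Using $w(1-t)=w(t)$, we compute
\begin{equation}\label{eq:der}
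J'(\lambda)=\eta\{vw(v)+\tilde vw(\tilde v)\}-\int_v^{1-\tilde v}w(t)\,dt,\qquad zJ''(\lambda)=\psi(v)-\psi(\tilde v),
\end{equation}
where
\[
\psi(t)=w(t)+\eta\,(tw(t))'=w(t)r(t),\qquad r(t)=1-K\eta+\frac{(\nu+1)\eta}{1-t}.
\]

\textbf{Step 2: the sign of $J''$.}
Write $\lambda=(1-\delta)/2$ with $0<\delta<1$, and set
\[
C=1+2\eta-K\eta^2,\qquad D=(K\eta-1)(1-\eta).
\]
Then $2(1-v)r(v)=C-D\delta$ and $2(1-\tilde v)r(\tilde v)=C+D\delta$.

Suppose first that $C\le0$. The increasing function $r$ is then nonpositive at $(v+\tilde v)/2$, so $r(v)\le0$. Also $w(v)\ge w(\tilde v)$, because $v<\tilde v<1-v$. Thus $\psi(v)\le w(\tilde v)r(v)\le\psi(\tilde v)$, and $J$ is concave on $(0,\frac12]$. Together with $J(\frac12)=0$, this gives \eqref{eq:goal}.

From now on let $C>0$, and put $\kappa=D/C$ and $b=(1-\eta)/(1+\eta)$. We have $\kappa>-1$: if $K\eta\ge3$ then $D>0$, and otherwise $C+D=\eta\{K(1-\eta)+3-K\eta\}>0$. Hence $\psi(\tilde v)>0$.

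If $\kappa\delta\ge1$, then $\psi(v)\le0$ and $J''<0$. If $\kappa\delta<1$, then
\[
\frac{\psi(\tilde v)}{\psi(v)}=\Bigl(\frac{1-\delta}{1+\delta}\Bigr)^{\nu+1}\Bigl(\frac{1+b\delta}{1-b\delta}\Bigr)^{\nu+2}\,\frac{1+\kappa\delta}{1-\kappa\delta},
\]
so $J''$ has the sign opposite to that of
\[
\Sigma(\delta)=\frac12\log\frac{\psi(\tilde v)}{\psi(v)}=\sum_{j\text{ odd}}e_j\frac{\delta^j}{j},\qquad e_j=(\nu+2)b^j+\kappa^j-(\nu+1).
\]
The first coefficient satisfies
\begin{equation}\label{eq:e1}
C(1+\eta)\,e_1=\{1-(K+2)\eta\}C+(K\eta-1)(1-\eta^2)=(K+1)\,\eta^2\,(K\eta-3).
\end{equation}

\textbf{Step 3: the case $K\eta\ge3$.}
Let $m=(\nu+2)(1-b)=(K+3)\eta/(1+\eta)$, so that $m\ge3$. By \eqref{eq:e1}, $e_1=1-m+\kappa\ge0$. Bernoulli's inequality $b^j\ge1-j(1-b)$ then gives
\[
e_j\ge1-jm+(m-1)^j .
\]
The right side equals $m^2(m-3)\ge0$ at $j=3$. Its increments $(m-1)^j(m-2)-m$ are positive for $j\ge3$. So $e_j\ge0$ for all odd $j$, the function $J$ is concave on $(0,\frac12]$, and \eqref{eq:goal} holds.

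\textbf{Step 4: the case $K\eta<3$.}
Now $e_1<0$. If $\kappa\le0$, this says that $b<(\nu+1+|\kappa|)/(\nu+2)$. Convexity of $t\mapsto t^j$ then gives $(\nu+2)b^j<\nu+1+|\kappa|^j$, so $e_j<0$ for all odd $j$. If $\kappa>0$, then $e_j$ is convex in $j$, so $\{j\ge1:e_j<0\}$ is an initial segment.

Thus either all coefficients of $\Sigma$ are negative, or they are negative below some index $j_0$ and nonnegative from $j_0$ on. In the second case $\delta^{-j_0}\Sigma(\delta)$ is increasing. It follows that, as $\delta$ increases, $J''$ is first positive and then possibly nonpositive. So for some $\lambda_0\in[0,\frac12)$, the function $J$ is concave on $(0,\lambda_0)$ and convex on $(\lambda_0,\frac12)$.

We claim that $J'(\frac12)<0$. By \eqref{eq:der},
\[
4^{-\nu-1}J'(\tfrac12)=\frac{\eta(1-\eta^2)^{-\nu}}{1+\eta}-\int_0^\eta(1-s^2)^{-\nu-1}ds .
\]
Put $c=K/3$, so that $c\eta<1$, and let $\varphi(s)=s(1-s^2)^{-\nu}/(1+cs^2)$. For $0\le s\le\eta$,
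\[
\varphi'(s)=(1-s^2)^{-\nu-1}\Bigl\{1-\frac{2s^2(1-c^2s^2)}{(1+cs^2)^2}\Bigr\}\le(1-s^2)^{-\nu-1}.
\]
The integral is therefore at least $\varphi(\eta)$. This exceeds the first term because $c\eta^2<\eta$, which proves the claim.

By convexity, $J(\lambda)\ge J'(\frac12)(\lambda-\frac12)>0$ for all positive $\lambda\in[\lambda_0,\frac12)$. If $\lambda_0>0$, concavity shows that the points of $(0,\lambda_0]$ where $J>0$ form an interval containing $\lambda_0$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:psi}(ii)]
Symmetry is immediate, and $\lambda=0$ gives the lower bound. Given $U_2\le a/g$, the variable $U'=gU_2/a$ is uniform and independent of $U_1$. Moreover $T(U')-T(g)=c\{\xi_2-T(a)\}$, where $c=(g/a)^{-1/\nu}$, read as $1$ if $\nu=\infty$. The probability in \eqref{eq:psi} thus equals
\[
\P\bigl(\lambda\{\xi_1-T(a)\}+c(1-\lambda)\{\xi_2-T(a)\}\ge0\bigm|U_2\le a/g\bigr)\le\frac ga\,\Psi_\nu(a,a).\qedhere
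\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:psi}(iii)]
For $\nu=\infty$ and $a=e^{-z}$, the inequality $S_\infty(a)\le a$ reads $1+2z\le e^z$. By convexity, this holds for $z>0$ exactly from the unique positive root on.

For $\nu<\infty$, let $h$ be the density of $(\xi_1+\xi_2)/2$, and keep $z=T(a)$, $\eta$ and $f$ as in part (i). The substitution $y=z(1+s)$ in the convolution gives
\[
h(z)-f(z)=\nu z^{-2\nu-1}N(\eta),\qquad N(\eta)=4\nu\int_0^\eta(1-s^2)^{-\nu-1}ds-(1-\eta)^{-\nu}.
\]
Here $N(0)=-1$ and
\[
N'(\eta)=\nu(1-\eta)^{-\nu-1}\{4(1+\eta)^{-\nu-1}-1\}.
\]
Since $h$ and $f$ are both densities, $N$ is positive somewhere. As a function of $z$, the difference $S_\nu(a)-a=\int_z^\infty(h-f)$ vanishes at $1$ and at infinity.

If $\nu\le1$, then $N$ is increasing and its signs are $-,+$. The difference rises and then falls to zero, so it is positive throughout. If $\nu>1$, then $N$ increases and afterwards decreases to $-\infty$, so its signs are $-,+,-$. The difference rises, falls, and rises to zero. It therefore has exactly one zero in $(1,\infty)$, and is positive before it and negative after it.
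\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:min}]
If $\min\{a,g\}\le a_\nu$, Theorem~\ref{thm:psi} gives $\Psi_\nu(a,g)=\max\{a,g\}$. Apply Theorem~\ref{thm:tail} to both tails. The Gaussian model satisfies Assumption~\ref{ass} for every $\nu$, and its coverage \eqref{eq:gauss} tends to $1-\alpha_0$ as $\tau\to0$ and to $1-\gamma$ as $\tau\to\infty$. This identifies the infimum. In the two remaining cases, the model $Y=\xi_1+\xi_2$ has upper tail $S_\nu(a)>a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $W=\mu_\theta(x)$, and let $F$ and $G$ be the distribution functions of $\varepsilon$ and $W$. The envelope is the sum of the central $(1-\alpha_0)$ interval of $\varepsilon$ and the central $(1-\gamma)$ interval of $W$. Raising the smaller level shrinks it, so we may assume $g=a$. Put $p=1-2a$. After translating both variables, we may also assume
\[
F(-i)=a,\quad F(0)=1-a,\qquad G(0)=a,\quad G(j)=1-a,
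\]
with $i,j>0$ and $[\ell,u]=[-i,j]$.

\textbf{Step 1: bounds on shifted intervals.}
A log-concave function $h\ge0$ satisfies $h(s+c)h(t)\ge h(s)h(t+c)$ for $s\le t$ and $c\ge0$. Applying this to $G,\bar G$ with $c=j$, and to $F,\bar F$ with $c=i$, gives
\[
G(t+j)-G(t)\ge\begin{cases}\frac pa\,G(t),&t\le0,\\[3pt]\frac p{1-a}\,\bar G(t),&t\ge0,\end{cases}
\qquad
F(t)-F(t-i)\ge\begin{cases}\frac p{1-a}\,F(t),&t\le0,\\[3pt]\frac pa\,\bar F(t),&t\ge0.\end{cases}
\]

\textbf{Step 2: the two parts of the envelope.}
Set $t=-\varepsilon$ in the first bound and $t=-W$ in the second, and take expectations. Since $Y=W+\varepsilon$,
\begin{align*}
\P_x(0<Y\le j)&\ge\tfrac pa\,\P(\varepsilon>0,\,Y\le0)+\tfrac p{1-a}\,\P(\varepsilon<0,\,Y>0),\\
\P_x(-i<Y\le0)&\ge\tfrac pa\,\P(W<0,\,Y>0)+\tfrac p{1-a}\,\P(W>0,\,Y\le0).
\end{align*}
The two events with coefficient $p/a$ partition $\{\varepsilon>0,W<0\}$, which has probability $a^2$. The other two partition $\{\varepsilon<0,W>0\}$, which has probability $(1-a)^2$. Adding the inequalities gives
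\[
\P_x(-i<Y\le j)\ge pa+p(1-a)=p.
\]

\textbf{Step 3: failure for finite $\nu$.}
Let $W$ and $\varepsilon$ both have density $f(t)=\frac\nu2(1+|t|)^{-\nu-1}$. Since $f^{-1/(\nu+1)}$ is convex, (A2) holds. Choose $\alpha_0=\gamma$ so that each central interval is $[-c,c]$. The density of $Y$ is continuous and equals $\int f^2$ at zero. Hence, as $c\to0$,
\[
\frac{\P_x(|Y|\le2c)}{1-\alpha_0}\longrightarrow\frac{2\int f^2}{f(0)}=\frac{2\nu}{2\nu+1}<1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:freq}]
Let $f$ be the error density, $\mathbf X$ the training design, $y=(Y_1,\dots,Y_n)$ and $x=x_{n+1}$. In the coordinates $\theta=(b,\rho)=(\beta/\sigma,1/\sigma)$, the posterior density is proportional to
\[
\rho^{\,n-d-1}\prod_{i\le n}f(\rho Y_i-x_i^\top b),
\]
which is log-concave. The tail $\P_\theta(Y>t)=\P(\varepsilon>\rho t-x^\top b)$ is log-concave in $\theta$, and so is the lower tail. Thus (A1) holds with $\nu=\infty$.

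Write $y=\mathbf X\hat\beta+se$, where $\hat\beta$ is the least-squares estimate, $s>0$ and $\|e\|=1$. Put $(A,R)=(\rho\hat\beta-b,\ \rho s)$, so that $\rho y-\mathbf Xb=\mathbf XA+Re$. This change of variables is linear, so under the posterior $(A,R)$ has density proportional to
\[
R^{\,n-d-1}\prod_{i\le n}f(x_i^\top A+Re_i).
\]
At the true parameter, $\mathbf XA+Re$ is the error vector. Polar coordinates on the residual space show that the sampling law of $(A,R)$ given $e$ has this same density. In particular, the posterior is almost surely proper.

For any real $t$,
\[
x^\top\beta+\sigma t=x^\top\hat\beta+s\,(t-x^\top A)/R .
\]
Hence $[\ell,u]=x^\top\hat\beta+s\,I(e)$ for an interval $I(e)$ that depends on the responses only through $e$. Coverage is the event $(\varepsilon_{n+1}-x^\top A)/R\in I(e)$. Its sampling probability given $e$ equals its posterior predictive probability. Apply Corollary~\ref{cor:min} and average over $e$.
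\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:var}]
Put $a=1-p$ and $u=Q_p(Z_1)+Q_p(Z_2)$. The argument for (A2) in the proof of Theorem~\ref{thm:tail} uses only the survival functions and applies to every $a=g\in(0,1)$. It gives $\P(Z_1+Z_2>u)\le\Psi_\nu(a,a)$, which equals $a$ if $\nu>1$ and $a\le a_\nu$. In that case $Q_p(Z_1+Z_2)\le u$. Otherwise $S_\nu(a)>a$, and $Z_i=\xi_i$ violates the inequality.
\end{proof}

\end{document}
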